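# A Two-Term Law for the Singular Values of Linear Convolutional Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero-padded convolutional layer on $n\times n$ inputs has $n^2A(t)+O(n)$ singular values above a level $t$, where $A$ is determined by its spectral density matrix. We determine the next term. For all channel numbers, every filter size of at least $2\times2$ and almost every filter, the count is $n^2A(t)+nB(t)+o(n)$ at all but countably many levels, with an explicit boundary coefficient $B$. For some filters no such law holds. As consequences, we find the exact leading constant in the error of the circular approximation and locate individual singular values to within $o(1/n)$. We also give an $O(n^2\log n)$ algorithm with total error $o(n)$, whereas the circular and quantile approximations have total error of exact order $n$.

## 1 Introduction

The singular values of a convolutional layer describe how it amplifies signals and gradients, and they are used in regularization and compression. With circular padding they are computed exactly by Fourier analysis [1, 2]. With zero padding the layer is a doubly block Toeplitz matrix, and the Fourier formula is only an approximation.

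Yi [3] studied this approximation, building on [4, 5]. The main theorem of [3] identifies the limiting singular value distribution with that of the spectral density matrix. That paper also bounds the total error of the circular approximation by $O(n)$, suggests without proof that this order is attained, and proposes a quantile approximation. Later work compares the spectral norms under the two paddings [6] and derives uniform convergence of sorted spectra from their limiting distribution [7]. These results do not give a second term of the distribution.

Second terms are known for traces of sufficiently regular test functions. See Doktorskii [8] and Thorsen [9] for multilevel Toeplitz matrices, and Dietlein [10] and Pfirsch [11] for complete expansions on boxes and polygons. For Wiener–Hopf operators, Sobolev [12] allows test functions with finitely many Hölder singularities. Surface spectral shift functions are likewise obtained as weak limits [13]. Expansions of individual eigenvalues are known for classes of one-level Toeplitz matrices [14].

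Locating singular values requires counting them, and counting uses a discontinuous test function. Weak limits do not suffice, because the count can oscillate at order $n$ (Section 4). The same difficulty occurs for differential operators, where the two-term Weyl law is proved under the hypothesis that periodic trajectories have measure zero [15, 16]. Weinreich [17] verified this hypothesis for generic algebraic billiards, and a recent preprint [18] treats all smooth planar tables. We know of no corresponding law for general two-level Toeplitz matrices. In that setting the dispersion relation is a general algebraic curve, reflections branch, and the domain has corners.

**Our Contributions.** We consider multi-channel two-dimensional layers with stride 1.

- We prove a two-term law for the counting function under an algebraic non-resonance condition, and we prove that almost every filter satisfies this condition (Theorem 1 and Lemma 2).
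- For these filters, the total errors of the circular approximation and of the quantile approximation are both $n\int|B|+o(n)$, with $\int|B|>0$ (Theorem 2).
- A boundary correction reduces the total error to $o(n)$ and gives the $1/n$ term of individual singular values (Theorem 3).

Notation and standard tools are collected in Section 6.

## 2 Convolutional Neural Networks

### 2.1 Linear Convolutional Layer

Let $K\in\mathbb R^{r\times s\times h\times w}$ be a filter with $r$ output and $s$ input channels. The padding is described by nonnegative integers with $h=h_1+h_2+1$ and $w=w_1+w_2+1$. Put $T_{k,l}=K_{:,:,h_1+k+1,w_1+l+1}$ for $-h_1\le k\le h_2$ and $-w_1\le l\le w_2$, and $T_{k,l}=0$ otherwise. The matrix of the layer, up to permutations [3, Lemma 1], and its spectral density matrix are
$$
T_n=[T_{x-y}]_{x,y\in\{1,\dots,n\}^2},\qquad F(\omega)=\sum_{k,l}T_{k,l}e^{\jmath(k\omega_1+l\omega_2)},\quad \omega\in\mathbb T^2 .
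$$
Transposing if necessary, we assume $r\ge s$. The singular values $\sigma_1(T_n)\ge\dots\ge\sigma_{sn^2}(T_n)$ are at most $\|F\|=\max_\omega\|F(\omega)\|_2$.

### 2.2 Alternative Representation

Let $q=r+s$ and $b=\max\{h_1,h_2,w_1,w_2,1\}$. We use the Hermitian dilations
$$
\tilde T_n=\begin{bmatrix}0&T_n\\T_n^*&0\end{bmatrix},\qquad H(\omega)=\begin{bmatrix}0&F(\omega)\\F(\omega)^*&0\end{bmatrix}.
$$
After a permutation, $\tilde T_n$ is the doubly block Toeplitz matrix generated by $H$. For $t\in\mathbb R$, let $\mathcal N_n(t)$ and $m(\omega,t)$ count the eigenvalues larger than $t$ of $\tilde T_n$ and $H(\omega)$, respectively. For $t>0$ they count the singular values larger than $t$ of $T_n$ and $F(\omega)$. Set
$$
A(t)=\frac1{(2\pi)^2}\int_{\mathbb T^2}m(\omega,t)\,d\omega .
$$

### 2.3 Circular Approximation

Let $C_n$ be the layer with circular padding. Its singular values are those of the matrices $F(\omega)$, $\omega\in\Gamma_n^2$, where $\Gamma_n=\frac{2\pi}{n}\mathbb Z/2\pi\mathbb Z$. Define its dilation $\tilde C_n$ and counting function $\mathcal N_n^\circ$ as above.

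Throughout, $N=n+b$. Index the sites of $\tilde C_N$ by $\{0,\dots,N-1\}^2$, and let $S=\{x_1<b\}\cup\{x_2<b\}$. Let $G_S(\lambda)$ be the principal submatrix of $(\tilde C_N-\lambda)^{-1}$ on $S$.

A matrix $X$ is *dissipative* if $\operatorname{Im}X=(X-X^*)/2\jmath\succeq0$. Its eigenvalues $\mu$ then lie in the closed upper half-plane. Counting them with multiplicity, put
$$
\nu(X)=\sum_{\mu\ne0}\Big(1-\frac{\arg\mu}{\pi}\Big).
$$
For Hermitian $X$, this is the number of positive eigenvalues.

**Lemma 1.** *The function $\xi_N=\mathcal N_N^\circ-\mathcal N_n$ takes values in $[0,2bqN]$. Its Poisson integral at $\lambda\in\mathbb C_+$ is $\nu(G_S(\lambda))$.*

This is a finite-dimensional form of Krein's formula for the spectral shift function.

## 3 Asymptotic Spectral Analysis

All proofs are given in Section 7.

### 3.1 Spectral Representation

A *line of type $i$* is a circle $\ell=\{\omega\in\mathbb T^2:\omega_i=x\}$, where $i\in\{1,2\}$. We call $x$ its coordinate and write $y$ for the variable running along it. The measure $d\ell$ is $dx/2\pi$ on each of the two families of lines. For $\lambda\in\mathbb C_+$, put
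$$
V_\ell=[1,e^{\jmath y},\dots,e^{\jmath(b-1)y}]\otimes I_q,\qquad D_\ell(\lambda)=\frac1{2\pi}\int_\ell V_\ell^*(H-\lambda)^{-1}V_\ell\,dy .
$$
The $bq\times bq$ matrix $D_\ell(\lambda)$ has positive definite imaginary part, so $\nu(D_\ell(\lambda))$ is bounded and harmonic in $\lambda$. The *boundary coefficient* is
$$
B(t)=2bA(t)-\beta(t),\qquad \beta(t)=\lim_{\varepsilon\downarrow0}\int\nu\big(D_\ell(t+\jmath\varepsilon)\big)\,d\ell. \tag{1}
$$
By Fatou's theorem, $\beta$ exists almost everywhere and has Poisson integral $\int\nu(D_\ell(\lambda))\,d\ell$. The function $B$ is bounded and vanishes for $t>\|F\|$.

To state the condition on the filter, let $h,w\ge2$ and put
$$
f(z)=\sum_{k,l}T_{k,l}z_1^{k+h_1}z_2^{l+w_1},\qquad f^\vee(z)=z_1^{h-1}z_2^{w-1}f(1/z_1,1/z_2),
$$
$$
p(z)=\det\big(f^\vee(z)^{\mathsf T}f(z)-t^2z_1^{h-1}z_2^{w-1}I_s\big).
$$
For $t\ne0$ and $z_i=e^{\jmath\omega_i}$, this is $\det(H(\omega)-t)$ times a nonvanishing factor. We regard $p$ as a form of bidegree $(2s(h-1),2s(w-1))$ on $\mathbb P^1\times\mathbb P^1$, where $\mathbb P^1=\mathbb C\cup\{\infty\}$. A point $x$ of the $i$-th factor has *type $i$*, and $p|_x$ is the binary form obtained by fixing $z_i=x$.

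A *chain* is a sequence $x_0,\dots,x_L$, $L\ge1$, of points of alternating types such that:

- $x_1$ is a root of $p|_{x_0}$;
- for $0<j<L$, the form $p|_{x_j}$ is divisible by the product of the linear forms vanishing at $x_{j-1}$ and at $x_{j+1}$.

Thus a chain can turn back only at a multiple root. A level $t\in\mathbb C$ is *free* if no chain has both ends in $\{0,\infty\}$. The filter is *non-resonant* if it has a free level.

**Lemma 2.** *A non-resonant filter has only countably many levels that are not free. For all $r,s$ and all $h,w\ge2$, the resonant filters lie in a countable union of zero sets of nonzero polynomials with rational coefficients. In particular, almost every filter is non-resonant, as is every filter whose entries are algebraically independent over $\mathbb Q$.*

**Theorem 1.**

*(a) For every filter, $\sup_t|\mathcal N_n(t)-n^2A(t)|=O(n)$. For every absolutely continuous $\Phi$ on $[0,\|F\|]$,*
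$$
\sum_{j=1}^{sn^2}\Phi(\sigma_j(T_n))=\frac{n^2}{(2\pi)^2}\int_{\mathbb T^2}\sum_{j=1}^s\Phi(\sigma_j(F(\omega)))\,d\omega+n\int_0^{\|F\|}\Phi'(t)B(t)\,dt+o(n).
$$

*(b) For every non-resonant filter there is a countable set $\mathcal E$ with the following property. If $t\in(0,\infty)\setminus\mathcal E$, then $A$ is analytic near $t$, the limit in (1) exists, and for every sequence $t_n\to t$,*
$$
\#\{j:\sigma_j(T_n)>t_n\}=n^2A(t_n)+nB(t)+o(n). \tag{2}
$$

The first term in (a) is Theorem 1 of [3] for convolutional layers. Part (a) is a variant of the trace formulas cited above, and our main result is (b). It applies with probability one to weights drawn from any joint density, such as a Gaussian or uniform initialization.

**Theorem 2.** *For every non-resonant filter,*
$$
\lim_{n\to\infty}\frac1n\sum_{j=1}^{sn^2}|\sigma_j(T_n)-\sigma_j(C_n)|=\int_0^\infty|B(t)|\,dt\ \ge\ \frac{1}{2\|F\|}\sum_{k,l}(|k|+|l|)\|T_{k,l}\|_{\mathrm F}^2>0 .
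$$
*Let $Q_a$ be the quantile function of $\omega\mapsto\sigma_a(F(\omega))$. The limit is the same if the $\sigma_j(C_n)$ are replaced by the sorted samples $Q_a(u_{a,k})$, $1\le a\le s$, $1\le k\le n^2$, for any choice of $u_{a,k}\in(\frac{k-1}{n^2},\frac k{n^2}]$.*

This replaces the upper bound in [3, Theorem 2] by an exact limit. It also shows that sampling the exact quantile functions cannot improve the leading error.

### 3.2 Singular Value Approximation

An estimate $\mathcal G$ of the counting function gives singular value estimates
$$
\hat\sigma_j(\mathcal G)=\operatorname{Leb}\{t>0:\mathcal G(t)>j-\tfrac12\}. \tag{3}
$$
Let $Q(u)=\inf\{t\ge0:A(t)\le u\}$.

**Theorem 3.** *Let the filter be non-resonant.*

*(a) Let $\mathcal G_n=n^2A+nB$, or let $\mathcal G_n=\mathcal N_n^\circ+\frac n{n_0}(\mathcal N_{n_0}-\mathcal N_{n_0}^\circ)$ with any $n_0=n_0(n)\to\infty$. Then*
$$
\sum_{j=1}^{sn^2}|\sigma_j(T_n)-\hat\sigma_j(\mathcal G_n)|=o(n).
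$$

*(b) If $t\in(0,\infty)\setminus\mathcal E$, $A'(t)\ne0$ and $j_n/n^2\to A(t)$, then*
$$
\sigma_{j_n}(T_n)=Q\Big(\frac{j_n}{n^2}\Big)+\frac{B(t)}{n|A'(t)|}+o\Big(\frac1n\Big).
$$

The second choice in (a) avoids evaluating $B$. The idea of calibrating on a small matrix comes from the one-level extrapolation method of Ekström, Garoni and Serra-Capizzano [19].

**Algorithm 1 (Singular values via boundary correction).**

1. Compute the singular values of $F(\omega)$ for $\omega\in\Gamma_n^2$.
2. With $n_0=\lceil n^{1/3}\rceil$, compute the singular values of $T_{n_0}$ and $C_{n_0}$.
3. Sort these values and form the step function $\mathcal G_n=\mathcal N_n^\circ+\frac n{n_0}(\mathcal N_{n_0}-\mathcal N_{n_0}^\circ)$.
4. Sort its steps by height and accumulate their lengths to obtain (3).

For a fixed filter, Step 2 costs $O(n_0^6)=O(n^2)$ operations, so the total cost is $O(n^2\log n)$.

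## 4 Examples

**A condition on the filter is necessary.** Suppose $F$ depends only on $\omega_1$. Then $T_n$ is a direct sum of $n$ equal matrices, so $n$ divides $\mathcal N_n(t)$. Hence
$$
\frac{\mathcal N_n(t)-n^2A(t)}n\equiv-nA(t)\pmod 1,
$$
and the left side cannot converge unless $A(t)$ is an integer. For $F=1+e^{\jmath\omega_1}$ we have $A(t)=\frac2\pi\arccos\frac t2$, so (2) fails at every $t\in(0,2)$, whatever coefficient is used. Thus "almost every filter" cannot become "every filter", and the restriction $h,w\ge2$ cannot be dropped.

**Individual bounds need a restriction on the index.** For $F=e^{\jmath\omega_1}$, the matrix $T_n$ has $n$ zero singular values, while the quantile function of $|F|$ is identically 1. So the uniform $O(1/n)$ bound in [3, Theorem 3] needs an additional hypothesis. We do not use that statement.

## 5 Conclusion

For almost every filter, the effect of zero padding on the singular value count is given, up to $o(n)$, by one bounded function $B$. Its $L^1$ norm is the leading error constant of the circular approximation, and adding $nB$ to the count removes that error.

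# Appendix

Section 6 fixes notation and proves two elementary lemmas. Section 7 contains the main proofs. Section 8 gives an extension and the remaining limitations.

## 6 Notations and Preliminaries

We write $\jmath=\sqrt{-1}$, $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\mathbb C_+$ for the open upper half-plane. Constants $c,C>0$ do not depend on $n$. The Poisson integral of a bounded function $\varphi$ on $\mathbb R$ is
$$
P[\varphi](\lambda)=\frac1\pi\int\varphi(y)\operatorname{Im}\frac1{y-\lambda}\,dy .
$$

Comte, Lion and Rolin [20] proved that the volume of the fibres of a bounded globally subanalytic set is a polynomial in globally subanalytic functions of the parameter and their logarithms. Such functions of one variable are analytic off a finite set. The sets $\{(\omega,t)\in[-\pi,\pi]^2\times[0,\|F\|]:\sigma_j(F(\omega))>t\}$ are globally subanalytic. Hence $A$ is analytic on $(0,\infty)$ outside a finite set.

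**Lemma 3.** *Let $X,X_1$ be dissipative $d\times d$ matrices and let $\zeta\in\mathbb C_+$.*

*(a) The function $y\mapsto\nu(X+y)\in[0,d]$ is nondecreasing on $\mathbb R$, with Poisson integral $\nu(X+\zeta)$.*

*(b) $|\nu(X+\zeta)-\nu(X_1+\zeta)|\le\sqrt d\,\|X-X_1\|_{\mathrm F}/(\pi\operatorname{Im}\zeta)$.*

*(c) Suppose $\operatorname{Im}X\succ0$. Let $X'$ be the principal submatrix obtained by deleting $k$ indices, and let $Y$ be the principal submatrix of $-X^{-1}$ on those indices. Then $\nu(X)-\nu(X')=k-\nu(Y)\in[0,k]$.*

*Proof.* Part (a) holds for each eigenvalue separately.

For (b), differentiate $\nu(X+\zeta)=d-\frac1\pi\operatorname{Im}\operatorname{tr}\log(X+\zeta)$ along the segment from $X$ to $X_1$. On this segment the inverse has operator norm at most $1/\operatorname{Im}\zeta$.

For (c), note that $\operatorname{Im}Y\succ0$. Jacobi's identity $\det X'=(-1)^k\det X\det Y$ gives the formula modulo 2. Both sides are continuous on the convex set $\{\operatorname{Im}X\succ0\}$, and they agree at $X=\jmath I$. ∎

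**Lemma 4.**

*(a) If $\varphi_N,\varphi$ are uniformly bounded and $P[\varphi_N]\to P[\varphi]$ pointwise, then $\varphi_N\to\varphi$ weak-star in $L^\infty(\mathbb R)$.*

*(b) Let $X_N$ be dissipative of size $O(N)$. Let $D_\ell$ be a measurable family of dissipative matrices of fixed size, invertible for almost every $\ell$. If $\frac1N\nu(X_N+\zeta)\to\int\nu(D_\ell+\zeta)\,d\ell$ for all $\zeta\in\mathbb C_+$, then the same holds for $\zeta=0$.*

*Proof.* In (a), every weak-star limit point has the same Poisson integral as $\varphi$, so it equals $\varphi$.

For (b), apply (a) and Lemma 3(a) to $\varphi_N(y)=\nu(X_N+y)/N$ and $\varphi(y)=\int\nu(D_\ell+y)\,d\ell$. By invertibility and dominated convergence, $\varphi$ is continuous at 0. By monotonicity, $\varphi_N(0)$ lies between the averages of $\varphi_N$ over $[-\varepsilon,0]$ and $[0,\varepsilon]$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

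## 7 Proofs of Main Theorems

### 7.1 Proof of Lemmas 1 and 2

*Proof of Lemma 1.* Sites outside $S$ differ by at most $n-1$ in each coordinate. Since $N-(n-1)>b$, no wrap-around entry connects them. Deleting $S$ from $\tilde C_N$ therefore leaves $\tilde T_n$, and Cauchy interlacing gives the bounds on $\xi_N$.

The Poisson integrals of $\mathcal N_N^\circ$ and $\mathcal N_n$ are $qN^2-\nu(\lambda-\tilde C_N)$ and $qn^2-\nu(\lambda-\tilde T_n)$. Now apply Lemma 3(c) to $X=\lambda-\tilde C_N$. ∎

*Proof of Lemma 2.* We reduce the claim to one example, a strategy also used for billiards in [17]. The example is handled by a version of Klein's ping-pong argument.

**Reduction.** Allow $K$ and $t$ to be complex. Divisibility of a binary form by a product of two nonzero linear forms is a rank condition, so it is Zariski closed over $\mathbb Q$. Projection along $(\mathbb P^1)^{L+1}$ preserves this property. Hence the set $\mathcal Z_L$ of pairs $(K,t)$ admitting a chain of length $L$ with both ends in $\{0,\infty\}$ is defined by polynomial equations over $\mathbb Q$.

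If $t_0$ is free for $K_0$, choose such a polynomial $R_L$, vanishing on $\mathcal Z_L$, with $R_L(K_0,t_0)\ne0$. Each $R_L(K_0,\cdot)$ has finitely many zeros, which proves the first assertion. If moreover $t_0=0$, then every resonant filter is a zero of one of the nonzero polynomials $R_L(\cdot,0)$. It remains to find one filter of each size for which 0 is free.

**The example.** By symmetry assume $h\ge w$. Put $\varepsilon=4^{-h}$. For $\alpha\in\mathbb R$ and $1\le k\le h-1$, consider the form of bidegree $(k,1)$
$$
g=x^ky-\varepsilon x^{k-1}-\varepsilon^2,\qquad x=z_1-\alpha,\quad y=z_2-\alpha,
$$
and the disc $\Delta_g=\{|z-\alpha|<1\}$. They have three properties.

1. No restriction of $g$ to a point of either type vanishes identically. The restrictions to points of type 1 are linear.
2. Every zero of $g$ has at least one coordinate in $\Delta_g$.
3. If $g(z_1,z_2)=0$ and $z_1\notin\Delta_g$, then the other $k-1$ roots of $g|_{z_2}$ lie in $\Delta_g$.

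The first is immediate. If $g=0$ and $1\le|x|\le\infty$, then $|y|\le2\varepsilon$, which gives the second. For such $y$, we have $|x^ky-\varepsilon^2|<|\varepsilon x^{k-1}|$ on the circle $|x|=1/4$. Rouché's theorem then gives the third.

Let each of $f_1,\dots,f_s$ be a product of $w-1$ such forms whose degrees $k$ sum to $h-1$. Use distinct centres $\alpha=3,6,9,\dots$ throughout. Let $f$ be $\operatorname{diag}(f_1,\dots,f_s)$ with $r-s$ zero rows appended. At $t=0$, the form $p$ is the product of all the $g$ and their reciprocals $z_1^kz_2\,g(1/z_1,1/z_2)$. Each reciprocal has properties 1–3 with the disc $1/\Delta_g$. All these discs are pairwise disjoint and avoid $0$ and $\infty$.

Consider a chain with $x_0\in\{0,\infty\}$. We claim that for each $j\ge1$ there is a factor $g$ such that:

- $g$ vanishes at the pair formed by $x_{j-1}$ and $x_j$;
- $x_j\in\Delta_g$;
- if $x_j$ has type 2, then $x_{j-1}\notin\Delta_g$.

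For $j=1$ this follows from property 2. Suppose it holds for $j<L$. Divide $g|_{x_j}$ by the linear form vanishing at $x_{j-1}$. By the definition of a chain, $x_{j+1}$ is a root of this quotient or of $g'|_{x_j}$ for another factor $g'$. In the first case $x_j$ has type 2 by property 1, and property 3 gives the claim for $j+1$ with $g$. In the second case $x_j\notin\Delta_{g'}$, and property 2 gives the claim with $g'$.

Thus $x_L\notin\{0,\infty\}$, and 0 is free. ∎

### 7.2 Proof of Theorem 1

We first show that the phases $N\omega_i$ along the curve $\det(H-t)=0$ equidistribute jointly. We then deduce that $\xi_N/N$ has a constant weak limit in windows of width $1/N$. Monotonicity of $\mathcal N_n$ turns this into (2).

#### Phases on the level curve

Fix a real level $\tau$. The *crossings* of a line are the zeros of $\det(H-\tau)$ on it. The line is *regular* if they are all simple zeros of the restriction to the line. Regularity is an open condition on $(\ell,\tau)$. At a crossing of a regular line, $\tau$ is a simple eigenvalue of $H$, and its analytic branch $E(\omega)$ has nonzero derivative along the line.

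Call two lines of different types *adjacent* if they meet at a crossing. This defines a graph on the set of lines.

Let $t>0$ be free. No $p|_x$ vanishes identically, since otherwise $0,x,0$ would be a chain. Hence the graph at level $t$ has bounded degrees, and every irreducible factor of $p$ involves both variables. Also, $p$ has no repeated factor. Such a factor would vanish at some $(0,x)$, and $0,x,0$ would again be a chain. Both discriminants of $p$ are therefore nonzero, so only finitely many lines are irregular.

For $L\ge1$, it follows that all but finitely many lines $\ell_0$ are *$L$-regular*, meaning that every line within graph distance $L$ is regular. Fix such a line. Let $\mathcal T$ be the finite tree of non-backtracking paths of length at most $L$ from $\ell_0$, with root $o$.

By the implicit function theorem, the last line of a path $u\in\mathcal T$ has a real-analytic coordinate $x_u(x,\tau)$. Here the root coordinate $x=x_o$ varies near a short closed arc $I$ around that of $\ell_0$, and $\tau$ is near $t$. These functions describe all such paths from $x$ at level $\tau$. Regularity gives $x_u':=\partial_xx_u(\cdot,t)\neq0$.

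**Lemma 5.** *The functions $x_u'$, $u\in\mathcal T$, are linearly independent. Let $t_N\to t$ and $\theta_u=Nx_u(x,t_N)$. For every Riemann integrable $\Psi$ on $I\times\mathbb T^{\mathcal T\setminus\{o\}}$,*
$$
\frac1N\sum_{x\in\Gamma_N\cap I}\Psi\big(x,(\theta_u)_{u\ne o}\big)\longrightarrow\int_I\int\Psi(x,\theta)\,d\theta\,\frac{dx}{2\pi}, \tag{4}
$$
*where $d\theta$ is the Haar probability measure. The same limit holds with the normalized sum replaced by $\int_I dx/2\pi$.*

*Proof.* The functions $z_u=e^{\jmath x_u(x,t)}$ are nonconstant and algebraic in $e^{\jmath x}$. Hence they are meromorphic functions on a common compact connected Riemann surface.

Adjacent vertices of $\mathcal T$ satisfy $p=0$ identically on this surface, and distinct neighbours of a vertex give distinct functions. So the values $z_u$ along any path in $\mathcal T$ form a chain at all but finitely many points of the surface. Being a chain is a closed condition, so they form a chain at every point.

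Suppose $\sum_uc_u\,dz_u/z_u=0$. Fix $u$ and choose a zero of $z_u$. Since $t$ is free, no $z_{u'}$ with $u'\ne u$ has a zero or pole there. Taking the residue gives $c_u=0$. This proves independence.

By Weyl's criterion, it suffices to prove (4) for $\Psi=\varphi(x)e^{\jmath k\cdot\theta}$, with $\varphi$ continuous and $k$ a nonzero integer vector. Put $\Theta_N=\sum_{u\neq o}k_ux_u(\cdot,t_N)$, and define $\Theta$ likewise at level $t$. Then $\Theta_N\to\Theta$ in $C^2(I)$. For continuous $\psi$ supported in the interior of $I$, shifting the summation variable by $2\pi/N$ gives
$$
\frac1N\sum_{x\in\Gamma_N}\psi(x)\big(1-e^{2\pi\jmath\Theta'(x)}\big)e^{\jmath N\Theta_N(x)}\longrightarrow0 .
$$
Since $x_o'=1$, independence shows that $\Theta'$ is nonconstant. Hence $1-e^{2\pi\jmath\Theta'}$ has finitely many zeros in $I$. The last display therefore covers every $\varphi$ that vanishes near these zeros and near the endpoints. The omitted neighbourhoods can have arbitrarily small length, so (4) follows.

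The argument is uniform over translates of the grid. Averaging over translates gives the integral version. ∎

**Lemma 6.** *For every filter, $|\mathcal N_N^\circ(\tau)-N^2A(\tau)|\le CN$ for all real $\tau$. If $t>0$ is free and $t_N\to t$, then $\mathcal N_N^\circ(t_N)=N^2A(t_N)+o(N)$.*

*Proof.* For a line $\ell$, let $\delta(\ell,\tau)$ be the sum of $m(\cdot,\tau)$ over its points with $y\in\Gamma_N$, minus $N$ times the mean of $m(\cdot,\tau)$ on $\ell$. Then
$$
\mathcal N_N^\circ(\tau)-N^2A(\tau)=\sum_{x\in\Gamma_N}\delta(\{\omega_2=x\},\tau)+N\int_{\mathbb T}\delta(\{\omega_1=x\},\tau)\frac{dx}{2\pi}. \tag{5}
$$
On a fixed line, $\det(H-\tau)$ has at most $2bq$ zeros, except for finitely many $\tau$. The function $m\in[0,q]$ is constant between zeros, so $|\delta|\le C$. Right continuity in $\tau$ extends this bound to the exceptional levels.

On a regular line with crossings $y_e$, the function $m$ jumps by $\pm1$ at each crossing. Thus $\delta=\sum_e\psi_e(Ny_e)$, where $\psi_e$ is bounded and $2\pi$-periodic, and equals $\pm(\frac\theta{2\pi}-\frac12)$ for $0<\theta<2\pi$. These functions have mean zero.

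Remove arcs of total length $\varepsilon$ around the lines that are irregular at level $t$. Their contribution to (5) is $O(\varepsilon N+1)$. By Lemma 5 with $L=1$, applied after also removing small arcs around the finitely many lines that are not 1-regular, the rest contributes $o(N)$. Let $\varepsilon\to0$. ∎

#### The boundary matrix

Form the matrix of $(\tilde C_N-\lambda)^{-1}$ on the two strips of $S$, listing their $b^2$ common sites twice. Apply the unitary Fourier transform along each strip. The result is a dissipative matrix $M(\lambda)$ whose $bq\times bq$ blocks are indexed by the $2N$ *grid lines*, those with coordinate in $\Gamma_N$:
$$
M(\lambda)_{\ell\ell'}=\frac1N\sum_{\omega\in\ell\cap\ell'\cap\Gamma_N^2}V_\ell(\omega)^*(H(\omega)-\lambda)^{-1}V_{\ell'}(\omega). \tag{6}
$$
The sum has $N$ terms if $\ell=\ell'$, one term if the types differ, and none otherwise. By Lemma 3(c),
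$$
|\nu(M(\lambda)+\zeta)-\nu(G_S(\lambda)+\zeta)|\le b^2q,\qquad\zeta\in\mathbb C_+. \tag{7}
$$

**Lemma 7.** *Let $\ell$ be regular at level $t$, with crossings $y_e(\tau)$ at nearby levels. At a crossing at level $t$, let $v_e$ be the derivative of $E$ along $\ell$, let $\Pi_e$ be the eigenprojection, and put $W_e=V_\ell^*\Pi_eV_\ell/v_e$. There is a matrix $U_\ell$, analytic in $(\ell,t)$, such that*
$$
D_\ell(t+\jmath0)=U_\ell+\frac\jmath2\sum_e\operatorname{sgn}(v_e)W_e. \tag{8}
$$
*The function $D_\ell(\lambda)$ continues analytically across $t$, jointly in $\ell$ and $\lambda$. For fixed $\kappa\in\mathbb C_+$ and $t_N\to t$,*
$$
M\Big(t_N+\frac\kappa N\Big)_{\ell\ell}=U_\ell-\frac12\sum_eW_e\cot\frac{Ny_e(t_N)+\kappa/v_e}{2}+o(1), \tag{9}
$$
*uniformly over grid lines in any compact set of regular lines.*

*Proof.* Continue $V_\ell^*(H-\lambda)^{-1}V_\ell$ meromorphically in $y$. For complex $\lambda$ near $t$, its only poles in a thin strip around the real axis are simple poles $y_e(\lambda)$. They satisfy $y_e'(t)=1/v_e$, and their residues satisfy $W_e(t)=W_e$.

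Subtract $\frac12\sum_eW_e(\lambda)\cot\frac{y-y_e(\lambda)}2$. The remainder is periodic and holomorphic in the strip, and analytic in the parameters. Its Riemann sums converge locally uniformly to its mean $U_\ell(\lambda)$. For nonreal $a$,
$$
\frac1N\sum_{y\in\Gamma_N}\cot\frac{y-a}2=-\cot\frac{Na}2,\qquad\frac1{2\pi}\int_{\mathbb T}\cot\frac{y-a}2\,dy=\jmath\operatorname{sgn}\operatorname{Im}a .
$$
The second identity gives (8) and the continuation. The first gives (9), because $Ny_e(t_N+\kappa/N)=Ny_e(t_N)+\kappa/v_e+o(1)$ and the cotangent is bounded and uniformly continuous away from the real axis. ∎

The next lemma is the main step. It uses the method of moments on a locally tree-like structure, as is standard for sparse graphs.

**Lemma 8.** *If $t>0$ is free, $t_N\to t$ and $\kappa,\zeta\in\mathbb C_+$, then*
$$
\frac1N\nu\big(M(t_N+\kappa/N)+\zeta\big)\longrightarrow\int\nu\big(D_\ell(t+\jmath0)+\zeta\big)\,d\ell .
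$$

*Proof.* Remove small open arcs around the irregular lines, and call the remaining compact set of lines $\Omega$. Let $X_N(\kappa)$ be the principal submatrix of $M(t_N+\kappa/N)$ on the grid lines in $\Omega$. By Lemma 3(c), the left side changes by at most $C$ times the removed length, plus $O(1/N)$. So it suffices to prove the statement for $X_N(\kappa)$, with the integral taken over $\Omega$.

**Step 1: a sparse approximation.** For $\varphi:\mathbb R\to\mathbb C$, define a matrix on the grid lines in $\Omega$ by
$$
X[\varphi]_{\ell\ell'}=\sum_{\omega\in\ell\cap\ell'\cap\Gamma_N^2}V_\ell^*\,\varphi\big(N(H(\omega)-t_N)\big)\,V_{\ell'} .
$$
It is dissipative when $\operatorname{Im}\varphi\ge0$. Moreover $X_N(\kappa)=X[g]$ for $g(y)=1/(y-\kappa)$.

For large $N$ and $\omega\in\ell\in\Omega$, compactness and regularity give $|\det(H(\omega)-t_N)|\ge c\rho$. Here $\rho$ is the distance from $\omega$ to the crossings of $\ell$ at level $t_N$, and $\rho=1$ if there are none. Since $H$ is bounded, every eigenvalue satisfies $|E-t_N|\ge c\rho$, with a smaller $c$. Consequently
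$$
\sum_{\ell'\ne\ell}\|X[\varphi]_{\ell\ell'}\|_{\mathrm F}^2\le C\sum_{k\ge0}\ \sup_{|y|\ge ck}|\varphi(y)|^2. \tag{10}
$$

Let $R\ge2|\kappa|+1$. Choose a continuous $\chi:\mathbb R\to[0,1]$ equal to 1 on $[-R,R]$ and supported in $[-2R,2R]$. Put
$$
Y_N=X[\chi g]+\text{the block diagonal part of }X[(1-\chi)g].
$$
Both summands are dissipative, and $Y_N$ has the same diagonal blocks as $X_N(\kappa)$. By (10), $\|X_N(\kappa)-Y_N\|_{\mathrm F}^2\le CN/R$. Lemma 3(b) gives
$$
\frac1N|\nu(X_N(\kappa)+\zeta)-\nu(Y_N+\zeta)|\le\frac C{\sqrt R\,\operatorname{Im}\zeta}. \tag{11}
$$

An off-diagonal block $(Y_N)_{\ell\ell'}$ vanishes unless $\ell'$ passes within $CR/N$ of a crossing of $\ell$. Each block row and column therefore has $O(R)$ nonzero blocks. They are bounded, by (9) and the boundedness of $g$. Hence $\|Y_N\|_2$ is bounded for fixed $R$ and $\kappa$.

**Step 2: convergence of moments.** Fix $k\ge1$. We show that $\frac1N\operatorname{tr}Y_N^k$ has a limit that does not depend on the sequence $t_N\to t$.

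Put $L=k+1$. Call a line in $\Omega$ *good* if it is $L$-regular, its paths $u\in\mathcal T$ end on distinct lines, and none of these lines is a boundary point of $\Omega$. Good lines form an open set. The first and third conditions exclude finitely many lines. By Lemma 5, the second fails only at isolated points of the set of $L$-regular lines. So the lines that are not good can be covered by finitely many arcs of arbitrarily small total length. Since $\|Y_N\|_2$ is bounded, it suffices to treat the diagonal blocks of $Y_N^k$ with coordinate $x$ in a short closed arc $I$ of good lines.

For $x\in\Gamma_N\cap I$, let $(u,a)$ denote the line of the same type as the last line of $u$, with coordinate $x_u(x,t_N)+a/N$. It is a grid line exactly when $a\in2\pi\mathbb Z-\theta_u$. For bounded $a$ and $u$ of depth at most $k$, its crossings at level $t_N$ correspond to the neighbours $u'$ of $u$ in $\mathcal T$. They satisfy
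$$
Ny_e(t_N)=\theta_{u'}+a\,x_{u'}'/x_u'+o(1). \tag{12}
$$

By induction, a walk of $k$ steps from $(o,0)$ along nonzero blocks of $Y_N$ visits only lines $(u,a)$ of depth at most $k$ with $|a|\le C(R,k)$. Since the lines of $I$ are good, for large $N$ distinct labels give distinct lines, and membership of $(u,a)$ in $\Omega$ depends only on $u$. Up to a uniform $o(1)$, the blocks between these lines are as follows.

- The diagonal block at $(u,a)$ is given by (9) and (12).
- If $u,u'$ are adjacent in $\mathcal T$, of types $i,i'$, then Taylor's formula gives the block between $(u,a)$ and $(u',a')$ as
$$
(\chi g)\big(a\,\partial_iE+a'\,\partial_{i'}E\big)\,V_u^*\Pi V_{u'} .
$$
Here $E$, its eigenprojection $\Pi$, and $V_u,V_{u'}$ are evaluated at the intersection of the lines $x_u(x,t)$ and $x_{u'}(x,t)$. The other eigenvalues do not contribute, because $\chi$ has compact support.
- All other blocks vanish.

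Summing over closed walks gives
$$
\operatorname{tr}(Y_N^k)_{xx}=\Psi\big(x,(\theta_u)_{u\ne o}\big)+o(1)
$$
uniformly for $x\in\Gamma_N\cap I$, where $\Psi$ does not depend on $N$ or on the sequence $t_N$. The sum defining $\Psi$ is locally finite, since $\chi$ has compact support and both partial derivatives of $E$ are nonzero. Thus $\Psi$ is continuous. It is $2\pi$-periodic in each $\theta_u$, because $a$ ranges over a full coset of $2\pi\mathbb Z$ and (9) is periodic. Lemma 5 now gives the limit.

**Step 3: the limit is constant in $\kappa$.** For large $|\zeta|$, Step 2 and the power series of the logarithm show that $\frac1N\operatorname{tr}\log(Y_N+\zeta)$ converges. Vitali's theorem extends this to all $\zeta\in\mathbb C_+$. Letting $R\to\infty$ in (11), we find that for fixed $\zeta$,
$$
\Lambda(\kappa)=\lim_{N\to\infty}\frac1N\nu(X_N(\kappa)+\zeta)
$$
exists and does not depend on the sequence $t_N\to t$.

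For real $y$, replacing $\kappa$ by $\kappa+y$ is the same as replacing $t_N$ by $t_N+y/N$. Hence $\Lambda(\kappa+y)=\Lambda(\kappa)$. As a pointwise limit of uniformly bounded harmonic functions, $\Lambda$ is bounded and harmonic. It is therefore a bounded affine function of $\operatorname{Im}\kappa$, so it is constant.

**Step 4: the value of the constant.** Take $\kappa=\jmath\eta$ with $\eta\ge1$. By (10), the off-diagonal part of $X_N(\jmath\eta)$ has squared Frobenius norm at most $CN/\eta$. As $\eta\to\infty$, the cotangents in (9) tend to $-\jmath\operatorname{sgn}v_e$, uniformly in the real phases. So the main term of (9) tends to (8).

Apply Lemma 3(b) to $X_N(\jmath\eta)$ and the block diagonal matrix with blocks $D_\ell(t+\jmath0)$. Letting $N\to\infty$ and then $\eta\to\infty$ gives $\Lambda=\int_\Omega\nu(D_\ell(t+\jmath0)+\zeta)\,d\ell$. ∎

#### Completion of the proof

*Proof of Theorem 1(a).* We have
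$$
\mathcal N_n-n^2A=(2bn+b^2)A+(\mathcal N_N^\circ-N^2A)-\xi_N. \tag{13}
$$
Lemmas 1 and 6 give the uniform $O(n)$ bound.

Fix $\lambda\in\mathbb C_+$. The Poisson integral of the middle term is $N^2$ times the Riemann sum error of the smooth periodic function $\omega\mapsto q-\nu(\lambda-H(\omega))$. It therefore tends to zero.

In (6), the off-diagonal part has Frobenius norm $O(1)$, and the diagonal blocks equal $D_\ell(\lambda)+o(1)$ uniformly. Lemma 3(b), (7), Lemma 4(b) and Lemma 1 give $P[\xi_N/N](\lambda)\to P[\beta](\lambda)$. By Lemma 4(a), $(\mathcal N_n-n^2A)/n\to B$ weak-star. Test this against $\Phi'\mathbf 1_{(0,\|F\|)}$, using
$$
\sum_j\Phi(\sigma_j(T_n))=sn^2\Phi(0)+\int_0^{\|F\|}\Phi'(t)\,\mathcal N_n(t)\,dt
$$
and the analogous identity for $F$. ∎

*Proof of Theorem 1(b).* Let $\mathcal E$ consist of the levels $t>0$ of three kinds:

1. $t$ is not free;
2. $A$ is not analytic at $t$;
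3. $\det D_\ell(t+\jmath0)=0$ on a set of regular lines of positive measure.

There are countably many levels of the first two kinds, by Lemma 2 and Section 6. For the third, cover the open set of regular pairs $(\ell,t)$ by countably many open rectangles $I\times J$ contained in it. By Lemma 7, the determinant is analytic on each. At a level of the third kind, it vanishes on all of $I\times\{t\}$ for some rectangle, and in particular at the midpoint $\ell_I$ of $I$. But $\det D_{\ell_I}(\lambda)$ is nonzero on $\mathbb C_+$ and continues analytically across $J$, so it has countably many zeros in $J$. Hence $\mathcal E$ is countable.

Let $t\notin\mathcal E$, and index the given sequence by $N$. The function $\nu$ is continuous on invertible dissipative matrices, so $\beta(t)$ exists and equals $\int\nu(D_\ell(t+\jmath0))\,d\ell$. Lemma 8, (7) and Lemma 4(b) give
$$
\frac1N\nu\big(G_S(t_N+\kappa/N)\big)\to\beta(t)\qquad\text{for all }\kappa\in\mathbb C_+ .
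$$
By Lemma 1, the left side is the Poisson integral at $\kappa$ of $y\mapsto\xi_N(t_N+y/N)/N$. By Lemma 4(a), these functions converge weak-star to the constant $\beta(t)$.

Now average $\mathcal N_n=\mathcal N_N^\circ-\xi_N$ over the levels $t_N+y/N$, first for $y\in[0,\varepsilon]$ and then for $y\in[-\varepsilon,0]$. Lemma 6 applies for each $y$, with a bound uniform in $y$, and $A$ is Lipschitz near $t$. So both averages equal
$$
N^2A(t_N)-N\beta(t)+O(\varepsilon N)+o(N).
$$
By monotonicity, $\mathcal N_n(t_N)$ lies between them. Since $\varepsilon$ is arbitrary,
$$
\mathcal N_n(t_N)=N^2A(t_N)-N\beta(t)+o(N).
$$
Substituting $N=n+b$ gives (2). ∎

### 7.3 Proof of Theorem 2

For two sorted lists of nonnegative numbers of equal length, the $\ell^1$ distance equals the $L^1$ distance between their counting functions. Thus
$$
\sum_j|\sigma_j(T_n)-\sigma_j(C_n)|=\int_0^{\|F\|}|\mathcal N_n-\mathcal N_n^\circ|\,dt .
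$$
By Theorem 1 and Lemma 6,
$$
\frac{\mathcal N_n-n^2A}n\to B,\qquad\frac{\mathcal N_n-\mathcal N_n^\circ}n\to B \tag{14}
$$
boundedly and almost everywhere on $(0,\|F\|)$. All these functions vanish beyond $\|F\|$, so the convergence holds in $L^1(0,\infty)$. This gives the limit. The counting function of the quantile samples differs from $n^2A$ by at most $s$, so they give the same limit.

For the lower bound, apply Theorem 1(a) to $\Phi(t)=t^2$. For $n\ge b$ we have $\|T_n\|_{\mathrm F}^2=\sum_{k,l}(n-|k|)(n-|l|)\|T_{k,l}\|_{\mathrm F}^2$. Comparing the terms of order $n$ yields
$$
\int_0^{\|F\|}2tB(t)\,dt=-\sum_{k,l}(|k|+|l|)\|T_{k,l}\|_{\mathrm F}^2 ,
$$
which implies the stated inequality. The sum vanishes only if $F$ is constant. In that case $p|_0\equiv0$ at every level, and the filter is resonant. ∎

### 7.4 Proof of Theorem 3

(a) We have $\sigma_j(T_n)=\hat\sigma_j(\mathcal N_n)$. At most $|a-a'|+1$ of the numbers $j-\frac12$ lie between two reals $a$ and $a'$. Hence
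$$
\sum_j|\sigma_j(T_n)-\hat\sigma_j(\mathcal G_n)|\le\int_0^{\|F\|}\big(|\mathcal N_n-\mathcal G_n|+1\big)\,dt .
$$
For the first choice of $\mathcal G_n$, the integral is $o(n)$ by (14). For the second choice,
$$
\frac{\mathcal N_n-\mathcal G_n}n=\frac{\mathcal N_n-\mathcal N_n^\circ}n-\frac{\mathcal N_{n_0}-\mathcal N_{n_0}^\circ}{n_0},
$$
which tends to $B-B=0$ in $L^1$.

(b) Put $\tau_n=Q(j_n/n^2)$. Since $A'(t)<0$, we have $\tau_n\to t$ and $A(\tau_n)=j_n/n^2$ for large $n$. For fixed real $y$, (2) gives
$$
\mathcal N_n(\tau_n+y/n)=j_n+n\big(B(t)-|A'(t)|\,y\big)+o(n).
$$
If $y<B(t)/|A'(t)|$, it follows that $\sigma_{j_n}(T_n)>\tau_n+y/n$ for large $n$. If $y>B(t)/|A'(t)|$, it follows that $\sigma_{j_n}(T_n)\le\tau_n+y/n$ for large $n$. ∎

## 8 Extensions and Discussions

**Hermitian Toeplitz matrices.** Let $H$ be any Hermitian matrix trigonometric polynomial of degrees at most $b_1,b_2\ge1$, and put $p=\det\big(z_1^{b_1}z_2^{b_2}(H-t)\big)$. The proof of (2) applies unchanged to its eigenvalues. The example in Lemma 2, with $(h,w)=(b_1+1,b_2+1)$, gives a symbol $H=\operatorname{diag}(|f_a|^2)$ for which 0 is free. Hence the two-term law, outside a countable set of real levels, also holds for almost every banded Hermitian two-level block Toeplitz sequence, and for almost every real symmetric one.

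**Limitations.** The proof gives no rate for the $o(n)$ term, and we report no numerical experiments at practical input sizes. We do not know whether the exceptional set of levels can be taken finite. Non-resonance is proved to be sufficient, and we do not claim it is necessary. Filters with exact symmetries or prescribed zeros may be resonant, in which case only Theorem 1(a) is asserted. Larger strides and higher dimensions are not covered.
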